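# A GALERKIN PROJECTION IN PLACE OF A TERMINATION RULE IN AN INEXACT PRIMAL-DUAL INTERIOR POINT METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Convergence proofs for inexact interior point methods require the Newton system to be solved to some accuracy. We remove this requirement for linear programs whose constraint matrix has full row rank. The inner solver may return any vector, provided that an exact Galerkin projection of dimension at most three follows. An infeasible primal-dual method then stops after finitely many iterations, with either an $\epsilon$-solution or a proof that no optimal solution satisfies a prescribed norm bound. If such a solution exists and the primal optimal set is bounded, a projection of dimension at most five and an explicit step length give $O(\epsilon^{-1}\ln(1/\epsilon))$ iterations. For directions that pass three scalar tests, we also bound the cost of forcing terms that grow as the gap decreases, and we give examples that attain this cost.

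**KEYWORDS:** linear optimization, infeasible interior point method, termination rule, Galerkin projection, global convergence.

**MSC:** 90C51, 90C05, 65F10.

## 1. INTRODUCTION

Let $A$ be a real $m\times n$ matrix with linearly independent rows, and let $b\in\Re^m$ and $c\in\Re^n$. We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\ z\ge0. \tag{1.2}$$

A triple with $x,z\ge0$ solves both problems exactly when the three quantities

$$\xi=b-Ax,\qquad \zeta=c-A^Ty-z,\qquad g=x^Tz \tag{1.3}$$

vanish. The infeasible interior point method of Kojima, Megiddo and Mizuno [2] reduces them by damped Newton steps. In an inexact method the Newton system is passed to an iterative solver, and a termination rule decides when that solver may stop.

Bellavia [3] obtained global convergence with a residual bounded by a multiple of $g$. Freund, Jarre and Mizuno [4] used tolerances that involve the smallest singular value of $A$, and Mizuno and Jarre [5] gave a polynomial method. Korzak [6] bounded the residuals by fractions of $\|\xi\|$ and $\|\zeta\|$, as did Cornelis and Vanroose [7] for a regularized method. Baryamureeba, Steihaug and El Ghami [1] reviewed such rules. Their main result [1, Theorem 3.1] asserts global convergence when the residual is at most $\eta g$, where the *forcing term* $\eta$ is restricted only by the parameters of the algorithm.

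For inexact infeasible methods, Zhou and Toh [8] proved the iteration bound $O(n^2\ln(1/\epsilon))$. Al-Jeiroudi and Gondzio [9] used a basis of $A$ to move the error into the complementarity equation. With the same device and an arc search, Iida and Yamashita [10] reduced the power of $n$ to $1.5$. The power $1/2$ is reached in [11, 12] by methods that satisfy the feasibility equations exactly. For infeasible methods with exact solves, see the $O(n)$ bound of Roos [13] and the $O(\sqrt n)$ bound reported by Yang [14].

Closest to our aim is the work of Zanetti and Gondzio [15], who judge a direction by the progress that it makes. Their theoretical test still asks for a prescribed decrease of the infeasibilities, and they leave open the analysis of intermediate Krylov iterates. We know of no earlier convergence theorem for these methods that allows an arbitrary output of the inner solver.

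In this paper we improve the theorem of [1] in three ways, for a variant of its algorithm.

1. **No termination rule is needed** if the output of the solver is projected onto a subspace that contains $y$ and $\xi$. The algorithm finds an $\epsilon$-solution or excludes all optimal solutions within a prescribed norm bound. Neither feasibility nor bounded iterates are assumed (Theorem 3.1).
2. **Without a termination rule, $O(\epsilon^{-1}\ln(1/\epsilon))$ iterations suffice** if the subspace also contains the previous $y$ and $\xi$ and an explicit step length is used. Here we assume an optimal solution within the prescribed bound and a bounded primal optimal set (Theorem 3.2 and Corollary 3.3).
3. **Forcing terms may be large, and may tend to infinity,** for all directions that pass three scalar tests (Theorems 3.4 and 3.5). Take a narrow neighborhood, with parameters and starting point chosen from a bound on a solution. Then scaled forcing terms up to $n^{1/4}$ give $O(\sqrt n\ln(1/\epsilon))$ iterations. No basis, regularization or singular value estimate is used.

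We also show that the rule of [1] does not by itself ensure convergence, so some further condition is necessary.

Several ingredients are borrowed. In unconstrained minimization it is well known that truncated conjugate gradient iterates are usable directions [16]. Making the error orthogonal to the current infeasibility is the constraint aggregation principle of Ermoliev, Kryazhimskii and Ruszczyński [17]. The subspace in Theorem 3.2 resembles that of Nemirovski's optimal gradient method, see [18]. Amplifying the centering term by $\sqrt n$ follows Ai and Zhang [19], and the lower bound that we impose on the new gap is of the type used by Zhang [20].

### 1.1. Overview and Notation

Section 2 describes the directions and the algorithm. The convergence results are proved in Section 3, and Section 4 comments on their limits.

Iteration numbers are superscripts on vectors and subscripts on scalars. They are omitted when only one iteration is discussed. Products, quotients and square roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We put $\mu=g/n$, $G=\mathrm{diag}(x/z)$ and $D=G^{1/2}$. Arithmetic is exact. The letter $C$ denotes positive constants that depend only on the parameters $\beta,\gamma,\kappa$ introduced below.

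## 2. AN INEXACT INTERIOR POINT ALGORITHM

Fix $\beta,\gamma\in(0,1)$ and $\gamma_p,\gamma_d>0$. We treat two variants together:

$$\text{wide: }\ \Lambda=1,\ \ \delta(u)=\max_j u_j;\qquad\quad \text{narrow: }\ \Lambda=\sqrt n,\ \ \delta(u)=\|u\|.$$

In both, $\delta$ is subadditive and positively homogeneous, and $u_j\le\delta(u)\le\|u\|$. An inexact Newton direction with residuals $\bar r,\hat r$ satisfies

$$A\Delta x=\xi+\bar r,\qquad A^T\Delta y+\Delta z=\zeta+\hat r,\qquad z\Delta x+x\Delta z=t-xz, \tag{2.1}$$

where

$$t=\beta\mu e+(\Lambda-1)(\mu e-xz).$$

In the wide variant this is the system of [1]. The iterates will lie in the neighborhood

$$\mathcal N=\{(x,y,z):\ x,z>0,\ \ \delta(\mu e-xz)\le(1-\gamma)\mu,\ \ \gamma_p\|\xi\|\le g,\ \ \gamma_d\|\zeta\|\le g\}.$$

In the wide variant, any point with $x,z>0$ belongs to $\mathcal N$ once $\gamma,\gamma_p,\gamma_d$ are small enough. In both variants, points of $\mathcal N$ satisfy

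$$xz\ge\gamma\mu e,\qquad e^Tt=\beta g,\qquad \|t\|\le2\sqrt n\,\mu. \tag{2.2}$$

The termination rule of [1] is

$$\|(\bar r,\hat r)\|\le\eta g,\qquad \eta<\min\{1,\ \beta/\max\{\gamma_p,\gamma_d\}\}. \tag{2.3}$$

The proof in [1] treats the part of the neighborhood on which $g$ lies between two positive constants as compact. That set can be unbounded, and (2.3) alone is not sufficient for any $\eta>0$. To see this, take $\lambda=\eta/4$ and

$$A=\begin{bmatrix}\lambda&0&0\\0&1&1\end{bmatrix},\qquad b=(\lambda,1),\qquad c=(0,0,1).$$

This problem has the solution $x^*=(1,1,0)$, $y^*=0$, $z^*=c$. Start the algorithm of [1] at $x^1=z^1=e$, $y^1=0$, with $\gamma_p=\gamma_d=1$ and a primal feasibility tolerance below $1/2$. Let $\bar r=(-2\lambda,0)$ and $\hat r=0$ in every iteration.

A primal step of length $\alpha$ then multiplies both $1+x_1$ and $\xi_2$ by $1-\alpha$. Hence $|\xi_2|=(1+x_1)/2>1/2$ at all iterates, and the neighborhood forces $g>1/2$. Thus (2.3) always holds, but feasibility is never approached.

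We replace (2.3) by conditions on inner products. Fix $\kappa\in[0,\beta)$. A direction is *acceptable* if it passes the three tests

$$\bar r^T(y+\Delta y)-\hat r^T(x+\Delta x)\le g, \tag{2.4}$$

$$-\gamma_p^2\,\xi^T\bar r\le\kappa g^2,\qquad -\gamma_d^2\,\zeta^T\hat r\le\kappa g^2. \tag{2.5}$$

On $\mathcal N$, the rule (2.3) implies (2.5) with $\kappa=\eta\max\{\gamma_p,\gamma_d\}$. So (2.4) is the only test that is additional to (2.3).

The tests can be met without any accuracy in the inner solve. Put

$$a=(t-x\zeta)/z,\qquad M=AGA^T,\qquad f=b-Aa.$$

For any $\Delta y$, the vectors

$$\Delta x=a-x+GA^T\Delta y,\qquad \Delta z=\zeta-A^T\Delta y \tag{2.6}$$

satisfy (2.1) with $\hat r=0$ and $\bar r=M\Delta y-f$. The normal equations are therefore $M\Delta y=f$. We call the direction (2.6) *projected* if, for some subspace $\mathcal S\subseteq\Re^m$,

$$y,\ \xi,\ \Delta y\in\mathcal S\qquad\text{and}\qquad M\Delta y-f\perp\mathcal S. \tag{2.7}$$

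Since $M$ is positive definite, each subspace containing $y$ and $\xi$ determines exactly one projected direction. This direction is acceptable, because the left sides of (2.4) and (2.5) vanish.

If a solver returns a vector $v$, we may take $\mathcal S=\mathrm{span}\{y,\xi,v\}$. Finding $\Delta y$ then costs three products with $A^T$ and a linear system of order at most three. The result is at least as accurate as $v$ in the norm defined by $M$, and an exact $v$ is left unchanged. Alternatively, conjugate gradients deflated by $\mathrm{span}\{y,\xi\}$ [21] satisfy (2.7) at every inner step.

The step length depends on the size of the direction and on the scaled forcing term,

$$\theta=\Big(\frac{\|D^{-1}\Delta x\|^2+\|D\Delta z\|^2}{g}\Big)^{1/2},\qquad E=\frac{\max\{\gamma_p\|\bar r\|,\gamma_d\|\hat r\|\}}{g}.$$

Let $\sigma=\frac12\min\{\beta-\kappa,1-\beta\}$, so that $0<\sigma\le1/4$, and define $\bar\alpha$ by

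$$\frac1{\bar\alpha}=\Lambda+\frac{n\theta^2}{2\sigma\gamma(1-\gamma)\Lambda}+\frac{E^2}{2\sigma}. \tag{2.8}$$

Given $\epsilon>0$ and $\omega\ge0$, the outer iteration ends when

$$g\le\epsilon \tag{2.9}$$

or

$$c^Tx-b^Ty<-\omega g. \tag{2.10}$$

A point of $\mathcal N$ that satisfies (2.9) has $\|\xi\|\le\epsilon/\gamma_p$ and $\|\zeta\|\le\epsilon/\gamma_d$. We call it an *$\epsilon$-solution*.

**Algorithm 2.1.** *Inexact Primal-Dual Algorithm without a Residual Tolerance*

Step 1. *Take $(x^1,y^1,z^1)\in\mathcal N$ with $g_1>\epsilon$, and put $k=1$.*

Step 2. *Stop if (2.9) or (2.10) holds.*

Step 3. *Compute an acceptable direction $(\Delta x^k,\Delta y^k,\Delta z^k)$, for instance a projected one.*

Step 4. *Compute $\bar\alpha_k$ from (2.8).*

Step 5. *Select $\alpha_k\in[\bar\alpha_k,1]$ for which*

$$(x^{k+1},y^{k+1},z^{k+1})=(x^k,y^k,z^k)+\alpha_k(\Delta x^k,\Delta y^k,\Delta z^k)\in\mathcal N, \tag{2.11}$$

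$$\alpha_k\,|(\Delta x^k)^T\Delta z^k|\le\sigma g_k. \tag{2.12}$$

Step 6. *Replace $k$ by $k+1$ and return to Step 2.*

Apart from the conditions on the direction, the wide variant differs from the algorithm of [1] in four respects. The primal and dual steps have one length, which is at least $\bar\alpha$. Condition (2.12) bounds the new gap from both sides. The feasibility conditions in $\mathcal N$ are never waived. Finally, the test (2.10) replaces an upper bound on $g$.

## 3. CONVERGENCE

We first show that $\alpha_k=\bar\alpha_k$ is always allowed in Step 5. Write $x(\alpha)=x+\alpha\Delta x$, and likewise for the other quantities. With $P=I-ee^T/n$, equations (2.1) and (2.2) give

$$g(\alpha)=(1-\alpha+\alpha\beta)g+\alpha^2\Delta x^T\Delta z, \tag{3.1}$$

$$\mu(\alpha)e-x(\alpha)z(\alpha)=(1-\alpha\Lambda)(\mu e-xz)-\alpha^2P(\Delta x\Delta z). \tag{3.2}$$

By (3.1) and the definition of $\sigma$, every $\alpha\in[0,1]$ that satisfies (2.12) also satisfies

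$$(1-\alpha+\alpha(\kappa+\sigma))g\le g(\alpha)\le(1-\alpha(1-\beta-\sigma))g\le(1-\alpha\sigma)g. \tag{3.3}$$

Let $0\le\alpha\le\bar\alpha$. Since $\|\Delta x\Delta z\|_1\le\theta^2g/2$, it follows from (2.8) that

$$\alpha\Lambda\le1,\qquad \alpha\|\Delta x\Delta z\|_1\le\sigma(1-\gamma)\Lambda\mu,\qquad \alpha E^2\le2\sigma(1-\alpha). \tag{3.4}$$

The middle inequality implies (2.12), and hence (3.3). From (3.2) we then get

$$\delta\big(\mu(\alpha)e-x(\alpha)z(\alpha)\big)\le(1-\gamma)\big(1-\alpha\Lambda(1-\sigma)\big)\mu\le(1-\gamma)\mu(\alpha).$$

In particular $x(\alpha)z(\alpha)>0$ on $[0,\bar\alpha]$, so $x(\alpha)$ and $z(\alpha)$ stay positive. Next, $\xi(\alpha)=(1-\alpha)\xi-\alpha\bar r$. By (2.5), (3.4) and (3.3),

$$\begin{aligned}\gamma_p^2\|\xi(\alpha)\|^2&\le\big[(1-\alpha)^2+2\alpha(1-\alpha)\kappa+\alpha^2E^2\big]g^2\\&\le\big[(1-\alpha)^2+2\alpha(1-\alpha)(\kappa+\sigma)\big]g^2\le g(\alpha)^2.\end{aligned}$$

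The same computation applies to $\zeta(\alpha)=(1-\alpha)\zeta-\alpha\hat r$. Thus (2.11) holds and the algorithm is well defined.

Now consider the duality gap $\Gamma=c^Tx-b^Ty$, and put

$$\Pi=\Gamma+\omega g,\qquad \pi=\Pi/g.$$

The test (2.10) says that $\Pi<0$. For an optimal solution $(x^*,y^*,z^*)$, substituting $c=A^Ty^*+z^*$ and $b=Ax^*$ gives

$$\Gamma=x^Tz^*+z^Tx^*-\xi^Ty^*+\zeta^Tx^*.$$

Suppose that

$$\text{some optimal solution satisfies}\quad \|x^*\|/\gamma_d+\|y^*\|/\gamma_p\le\omega. \tag{3.5}$$

Then at every point of $\mathcal N$

$$0\le x^Tz^*+z^Tx^*\le\Pi. \tag{3.6}$$

A stop by (2.10) therefore proves that (3.5) is false. We assume (3.5) only where we say so.

The next estimate takes the place of compactness. It shows that long directions decrease $\pi$, so that they are rare. Let

$$h=D^{-1}\Delta x+D\Delta z=(t-xz)/\sqrt{xz}.$$

In the wide variant, expanding the squares gives $\|h\|^2\le\beta^2g/\gamma+g$. In the narrow variant, $t-xz=-(1-\beta)\mu e+\sqrt n(\mu e-xz)$ is an orthogonal sum with squared norm at most $2n\mu^2$. In both cases $\|h\|^2\le2g/\gamma$, and so

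$$\Delta x^T\Delta z=\tfrac12(\|h\|^2-\theta^2g)\le(1/\gamma-\theta^2/2)g.$$

The identity $\Gamma=g+\zeta^Tx-\xi^Ty$ holds at every triple, positive or not. We apply it at $\alpha=1$, where $\xi(1)=-\bar r$ and $\zeta(1)=-\hat r$. By (2.4) and (3.1),

$$\Gamma(1)\le g(1)+g\le(3/\gamma-\theta^2/2)g.$$

Since $\Gamma(\alpha)$ is affine and $g_{k+1}\le g_k$, we obtain

$$\Pi_{k+1}\le(1-\alpha_k)\Pi_k+\alpha_k(\omega+3/\gamma)g_k-\tfrac12\alpha_k\theta_k^2g_k. \tag{3.7}$$

A step is taken only if $\Pi_k\ge0$, and (3.3) gives $\max\{1-\alpha_k,\sigma\}g_k\le g_{k+1}\le g_k$. Dividing (3.7) by $g_{k+1}$ yields

$$\pi_{k+1}\le\pi_k+\alpha_k(\omega+3/\gamma)/\sigma-\tfrac12\alpha_k\theta_k^2. \tag{3.8}$$

Define

$$L=(1+\omega)\Big(1+\ln\frac{g_1}{\epsilon}\Big)+\frac{|c^Tx^1-b^Ty^1|}{g_1}.$$

From now on, $K$ is any integer such that the algorithm does not stop at the iterates $1,\dots,K+1$. Sums without limits run over $1\le k\le K$. By (3.3), $\sigma\sum\alpha_k\le\ln(g_1/\epsilon)$. Summing (3.8), with $\pi_1\le L$ and $\pi_{K+1}\ge0$, gives

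$$\sum\alpha_k(1+\theta_k^2)\le CL,\qquad \pi_{K+1}\le CL. \tag{3.9}$$

Finally, $\alpha_k\ge\bar\alpha_k$ and $\Lambda\le n/\Lambda$, so (2.8) and (3.9) imply

$$K+1\le1+\sum\frac{\alpha_k}{\bar\alpha_k}\le C\Big(\frac n\Lambda L+\sum\alpha_kE_k^2\Big). \tag{3.10}$$

Any bound on the last sum that is independent of $K$ therefore bounds the number of iterations.

**Theorem 3.1.** *Let every direction in Algorithm 2.1 be projected, the subspaces being otherwise arbitrary. Then the algorithm stops after finitely many iterations, with an $\epsilon$-solution or with a proof that (3.5) is false. More precisely, let $R$ be the supremum of $\|x^k\|_\infty$ over the iterates at which it does not stop. Then $R\le\|x^1\|_\infty\exp(C\sqrt nL)$, and the number of iterations is at most*

$$C\Big[\frac n\Lambda+n\Big(\frac{\gamma_p\|A\|R}{\epsilon}\Big)^2\Big]L.$$

**Proof:** By (2.2) and the definition of $\theta$,

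$$\max\{\|\Delta x/x\|_\infty,\ \|\Delta z/z\|_\infty\}\le\theta\sqrt{n/\gamma}. \tag{3.11}$$

Hence $\|x^{K+1}\|_\infty\le\|x^1\|_\infty\exp\big(\sqrt{n/\gamma}\sum\alpha_k\theta_k\big)$, and the bound on $R$ follows from (3.9).

Put $B=\sqrt{n/\gamma}\,\|A\|R$. Since $G_{jj}=x_j^2/(x_jz_j)\le nR^2/(\gamma g)$, we have $g\|M\|\le B^2$. Also $A\Delta x=\xi+\bar r$ with $\xi\perp\bar r$, so

$$\|\bar r\|\le\|A\Delta x\|\le\|M\|^{1/2}\|D^{-1}\Delta x\|\le B\theta. \tag{3.12}$$

Thus $\sum\alpha_kE_k^2\le(\gamma_pB/\epsilon)^2\sum\alpha_k\theta_k^2$. The result follows from (3.9) and (3.10). $\blacksquare$

The value of $\epsilon$ enters only in Step 2. If (3.5) holds and the test (2.9) is omitted, Theorem 3.1 therefore gives $\max\{\|\xi^k\|,\|\zeta^k\|,g_k\}\to0$. This is the global convergence sought in [1], with no condition on the size of the residual.

We can improve the dependence on $\epsilon$ by keeping two vectors from the preceding iteration. The subspace then has dimension at most five if the solver contributes one vector.

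**Theorem 3.2.** *Assume (3.5). Let every direction be projected, with $y^{k-1},\xi^{k-1}\in\mathcal S_k$ for $k\ge2$, and let $\alpha_k=\bar\alpha_k$. With $R$ as in Theorem 3.1 and $\chi=1+\sqrt nR/\gamma_d$, the algorithm finds an $\epsilon$-solution within*

$$C\Big[\frac n\Lambda+n^{3/4}\chi\,\frac{\gamma_p\|A\|R}{\epsilon}\Big]L$$

*iterations.*

**Proof:** Fix $k\le K$, omit this index, and mark quantities of iteration $k+1$ by a plus sign. Put

$$H=\chi\sqrt{g/\gamma},\qquad V=\frac{\|DA^T\Delta y\|}{H},\qquad \rho=\frac{\sqrt\gamma\,\|\bar r\|}{\chi B},\qquad \tau=\alpha\big(\Lambda+\theta\sqrt{n/\gamma}\big).$$

We will show that a large residual makes $V$ grow, and that the total growth of $V$ is limited.

On $\mathcal N$ we have $\|x\zeta\|\le Rg/\gamma_d=(\chi-1)\sqrt n\mu$, so $\|D\zeta\|\le H$. Using $A^T\Delta y=\zeta-\Delta z$, $g\|M\|\le B^2$ and (3.12), we get

$$V\le1+\theta,\qquad \rho\le\theta,\qquad \|\bar r\|^2/\|M\|\ge H^2\rho^2. \tag{3.13}$$

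*Change of the normal equations.* Apply the inequality between the arithmetic and geometric means to the first two terms of (2.8). This gives $\alpha^2n\theta^2/\gamma\le\sigma/2<1/4$. By (3.11), each component of $x$ and $z$ changes by a relative amount of at most $\min\{\tau,1/2\}$. Therefore

$$\|z/z^+\|_\infty\le2,\qquad \|z/z^+-e\|_\infty\le2\tau,\qquad \|D^+D^{-1}\|\le1+2\tau. \tag{3.14}$$

By (3.2),

$$t^+-t=\beta(\mu^+-\mu)e-(\Lambda-1)\big[\alpha\Lambda(\mu e-xz)+\alpha^2P(\Delta x\Delta z)\big].$$

Here $|\mu^+-\mu|\le\alpha\mu$ by (3.3). The bracket matters only in the narrow variant, where its norm is at most $2\alpha\Lambda\mu$ by (3.4). Hence $\|t^+-t\|\le3\tau\sqrt n\mu$. Since $\zeta^+=(1-\alpha)\zeta$, (3.11) also gives $\|x^+\zeta^+-x\zeta\|\le\tau\|x\zeta\|$. The vector $w=t-x\zeta$ thus satisfies

$$\|w\|\le2\chi\sqrt n\mu,\qquad \|w^+-w\|\le3\tau\chi\sqrt n\mu.$$

Now $D^{-1}a=w/\sqrt{xz}$ and

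$$D^{-1}(a^+-a)=\big[(z/z^+)(w^+-w)+(z/z^+-e)w\big]/\sqrt{xz}.$$

With (2.2) and (3.14), these give

$$\|D^{-1}a\|\le2H,\qquad \|D^{-1}(a^+-a)\|\le10\tau H. \tag{3.15}$$

*Gain from the stored vectors.* Let $s$ maximize $q(u)=2f^Tu-u^TMu$ over $\mathrm{span}\{\Delta y,\bar r\}$, and put $W=\|DA^Ts\|/H$. Then $q(s)=f^Ts=H^2W^2$. Since $\bar r\perp\Delta y$, we also have $q(\Delta y)=f^T\Delta y=H^2V^2$. Comparing $s$ with $\Delta y-\bar r/\|M\|$ gives $q(s)\ge q(\Delta y)+\|\bar r\|^2/\|M\|$. By (3.13),

$$W^2\ge V^2+\rho^2. \tag{3.16}$$

We have $\alpha\Delta y=y^+-y$ and $\alpha\bar r=(1-\alpha)\xi-\xi^+$, so $s\in\mathcal S^+$. Condition (2.7) at iteration $k+1$ gives $(f^+)^Ts=(\Delta y^+)^TM^+s$. Since $f-f^+=A(a^+-a)$, it follows from (3.14) and (3.15) that

$$H^2W^2=(\Delta y^+)^TM^+s+(a^+-a)^TA^Ts\le\big[(1+2\tau)H^+V^++10\tau H\big]HW.$$

As $H^+\le H$, we conclude that

$$1+W\le(1+10\tau)(1+V^+). \tag{3.17}$$

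*Summation.* By (3.16), $(1+W)^2\ge(1+V)^2+\rho^2$. We use (3.13), (3.17) and the inequality $\ln(1+u)\ge u/2$ on $[0,1]$ to obtain

$$\frac{\rho^2}{4(2+\theta)^2}\le\ln\frac{1+W}{1+V}\le10\tau+\ln\frac{1+V^+}{1+V}. \tag{3.18}$$

At iteration $K+1$ we have $H^2V^2=f^T\Delta y=(x^*-a)^TA^T\Delta y$, and hence $HV\le\|D^{-1}x^*\|+\|D^{-1}a\|$. By (2.2) and (3.6),

$$\|D^{-1}x^*\|\le z^Tx^*/\sqrt{\gamma\mu}\le\sqrt n\,\pi H.$$

The first bound in (3.15) also holds at this iterate. So $V_{K+1}\le2+\sqrt n\,\pi_{K+1}\le C\sqrt nL$ by (3.9). Likewise $\sum\tau_k\le C\sqrt nL$. Summing (3.18) and applying the Cauchy-Schwarz inequality gives

$$\sum\sqrt{\alpha_k}\,\rho_k\le\Big(\sum\alpha_k(2+\theta_k)^2\Big)^{1/2}\Big(\sum\frac{\rho_k^2}{(2+\theta_k)^2}\Big)^{1/2}\le Cn^{1/4}L.$$

Finally, $\alpha_kE_k^2\le1$ by (3.4), so

$$\alpha_kE_k^2\le\sqrt{\alpha_k}\,E_k\le\frac{\gamma_p\chi B}{\sqrt\gamma\,\epsilon}\sqrt{\alpha_k}\,\rho_k.$$

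The result follows from (3.10). $\blacksquare$

It remains to see how $R$ depends on $\epsilon$.

**Corollary 3.3.** *Assume (3.5), and fix the problem, the starting point and all parameters except $\epsilon$.*

*(a) If the primal optimal set is bounded, the bounds of Theorems 3.1 and 3.2 are $O(\epsilon^{-2}\ln(1/\epsilon))$ and $O(\epsilon^{-1}\ln(1/\epsilon))$, respectively, as $\epsilon\to0$.*

*(b) If $\beta\le1/4$ and $\alpha_k=\bar\alpha_k$, the same estimates hold for any primal optimal set, with an additional factor $\epsilon^{-8\beta}$.*

**Proof:** By (3.7), $\Pi_k\le\max\{\Pi_1,(\omega+3/\gamma)g_1\}$. Let $\tilde A$ be $A$ with the row $(z^*)^T$ appended. By (3.6) and $\|\xi^k\|\le g_1/\gamma_p$, the vectors $\tilde Ax^k$ are bounded independently of $k$ and $\epsilon$.

Every point of the polyhedron $\{u\ge0:\tilde Au=\tilde Ax^k\}$ is a convex combination of its vertices plus a recession direction. Thus $x^k=u+d$, where $u\ge0$ is such a combination and

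$$d\ge0,\qquad Ad=0,\qquad c^Td=(z^*)^Td=0.$$

Each vertex is the image of $\tilde Ax^k$ under one of finitely many linear maps determined by $\tilde A$. So $u$ is bounded independently of $k$ and $\epsilon$.

In case (a) we have $d=0$, because the ray from $x^*$ along $d$ consists of optimal solutions. Hence $R=O(1)$.

In case (b), let $\nu_k=\prod_{i<k}(1-\alpha_i)$, so that $\zeta^k=\nu_k\zeta^1$. Multiplying this by $d^T$ and using $d\le x^k$ gives

$$\nu_k\,d^Tz^1=d^Tz^k\le g_k. \tag{3.19}$$

Since $h^T\sqrt{xz}=-(1-\beta)g$, we have $\theta^2\ge\|h\|^2/(2g)\ge(1-\beta)^2/2>1/4$. With $\sigma\le\beta/2$, (2.8) gives $1/\alpha_i\ge1+1/\beta$. Therefore, by (3.3) and $\beta\le1/4$,

$$-\ln(1-\alpha_i)\le(1+\beta)\alpha_i\le(1+4\beta)\big(1-\tfrac32\beta\big)\alpha_i\le(1+4\beta)\ln\frac{g_i}{g_{i+1}}.$$

Thus $\nu_k\ge(g_k/g_1)^{1+4\beta}$. For $g_k>\epsilon$, (3.19) now gives $d^Tz^1\le g_1(g_1/\epsilon)^{4\beta}$. Hence $R=O(\epsilon^{-4\beta})$, and both iteration bounds are at most quadratic in $R$. $\blacksquare$

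We next ask what is gained when the residuals do satisfy a bound. The directions need not be projected, and both residuals may be nonzero. This covers inexact solutions of the augmented system.

**Theorem 3.4.** *Let $\phi:(0,g_1]\to[0,\infty)$ be any nonincreasing function. If every direction is acceptable and satisfies*

$$\max\{\gamma_p\|\bar r^k\|,\ \gamma_d\|\hat r^k\|\}\le\phi(g_k)\,g_k, \tag{3.20}$$

*then the number of iterations of Algorithm 2.1 is at most*

$$C\Big(\frac n\Lambda L+\int_\epsilon^{g_1}\phi(s)^2\,\frac{ds}{s}\Big).$$

**Proof:** By (3.3) and the monotonicity of $\phi$,

$$\sigma\alpha_kE_k^2\le(g_k-g_{k+1})\frac{\phi(g_k)^2}{g_k}\le\int_{g_{k+1}}^{g_k}\phi(s)^2\,\frac{ds}{s}.$$

Sum over $k\le K$, note that $g_{K+1}>\epsilon$, and use (3.10). $\blacksquare$

Suppose that a positive bound $U\ge\max\{\|x^*\|,\|y^*\|\}$ is known for some optimal solution. Take $\gamma_p=\gamma_d=U$, $\omega=2$, $y^1=0$ and $x^1=z^1=\lambda e$ with $\lambda\ge\|c\|_\infty$. This point lies in $\mathcal N$ for large $\lambda$, because $g_1$ is quadratic in $\lambda$ and the infeasibilities are affine. Then $L\le4+3\ln(g_1/\epsilon)$.

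With these choices, Theorem 3.4 gives $O(n\ln(g_1/\epsilon))$ iterations in the wide variant for $\phi\equiv\sqrt n$. It gives $O(\sqrt n\ln(g_1/\epsilon))$ iterations in the narrow variant for $\phi\equiv n^{1/4}$. By comparison, (2.3) confines the scaled forcing term to values below $\beta$. A rule with right side $g_k^p$ in (3.20), where $0\le p<1$, costs $O(\epsilon^{-2(1-p)})$ additional iterations.

The integral in Theorem 3.4 cannot be improved in general, whatever step lengths are selected in Step 5.

**Theorem 3.5.** *Let $m=n=2$, $A=I$, $b=e$, $c=0$, $\gamma_p=\gamma_d=1$ and $\omega=2$. Start from $x^1=e$ and $z^1=-y^1=g_1e/2$, where $g_1\le1/4$. Let $\phi\ge0$ be nonincreasing, with $s\phi(s)$ nondecreasing and $g_1\phi(g_1)\le1/4$. Let $\epsilon=\sigma^{2J}g_1$ for an integer $J\ge1$. Then there are acceptable directions satisfying (3.20) for which Algorithm 2.1 needs at least*

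$$\frac{2\sigma^4}{5}\int_\epsilon^{g_1}\phi(s)^2\,\frac{ds}{s}$$

*iterations.*

**Proof:** Condition (3.5) holds with $x^*=e$ and $y^*=0$. In each iteration choose $\hat r=0$ and $\bar r\perp\xi$ with $\|\bar r\|=g\phi(g)\le1/4$. Then (2.5) holds and $\zeta$ remains zero. Moreover $x=e-\xi\ge\frac34e$, and $|\Delta x_j|\le\frac12\le x_j$. By (2.1) and (2.2),

$$\|y+\Delta y\|=\|z+\Delta z\|=\|(t-z\Delta x)/x\|\le\tfrac43(\sqrt2+1)g\le4g.$$

So (2.4) holds as well. By Theorem 3.4 and (3.6), the algorithm ends with (2.9).

The numbers $p_k=\|\xi^k\|^2/g_k^2$ lie in $[0,1]$. Orthogonality and $g_{k+1}\le g_k$ give

$$p_{k+1}\ge(1-\alpha_k)^2p_k+\alpha_k^2\phi(g_k)^2\ge p_k-2\alpha_k+\alpha_k^2\phi(g_k)^2. \tag{3.21}$$

Put $s_i=\sigma^{2i}g_1$. For $0\le i<J$ let $I_i=\{k:s_{i+1}<g_k\le s_i\}$ and $T_i=\sum_{k\in I_i}\alpha_k$. Since $g_{k+1}\ge\sigma g_k$, the set $I_i$ is nonempty and its first iterate has $g_k>\sigma s_i$. The iterate following $I_i$ has a gap of at most $\sigma^2s_i$. By (3.3), $\prod_{k\in I_i}(1-\alpha_k)\le\sigma$, and so $T_i\ge1-\sigma\ge3/4$.

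Summing (3.21) over $I_i$ and using the Cauchy-Schwarz inequality gives $\phi(s_i)^2T_i^2/|I_i|\le1+2T_i$. Hence $|I_i|\ge\phi(s_i)^2/5$. On the other hand, $\phi(s)\le s_i\phi(s_i)/s$ for $s\le s_i$, so

$$\int_{s_{i+1}}^{s_i}\phi(s)^2\,\frac{ds}{s}\le\frac{\phi(s_i)^2}{2\sigma^4}.$$

Summing over $i$ completes the proof. $\blacksquare$

## 4. CONCLUDING REMARKS

In Algorithm 2.1, global convergence is secured by three scalar tests on the residual, and a projection of dimension at most three satisfies all of them. The norm of the residual affects only the number of iterations. Direct solves, iterative solves and solves cut off after a single step may therefore be mixed in any order, provided that each is followed by the projection.

The bounds obtained without a termination rule are polynomial in $1/\epsilon$, not in $\ln(1/\epsilon)$, and the constants in Corollary 3.3 depend on the data. The lower bound of Theorem 3.5 concerns acceptable directions in general. We do not know whether the exponents in Theorems 3.1 and 3.2 are best possible for projected directions. We have not studied rounding errors in the projection or tested the method numerically.

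## REFERENCES

[1] V. Baryamureeba, T. Steihaug and M. El Ghami, A review of termination rules of an inexact primal-dual interior point method for linear programming problems, **Investigación Operacional**, Vol. 39, 2018.

[2] M. Kojima, N. Megiddo and S. Mizuno, A primal-dual infeasible-interior-point algorithm for linear programming, **Mathematical Programming**, Vol. 61, pp. 263–280, 1993.

[3] S. Bellavia, Inexact interior-point method, **J. Optim. Theory Appl.**, Vol. 96, pp. 109–121, 1998.

[4] R.W. Freund, F. Jarre and S. Mizuno, Convergence of a class of inexact interior-point algorithms for linear programs, **Mathematics of Operations Research**, Vol. 24, pp. 50–71, 1999.

[5] S. Mizuno and F. Jarre, Global and polynomial-time convergence of an infeasible-interior-point algorithm using inexact computation, **Mathematical Programming**, Vol. 84, pp. 105–122, 1999.

[6] J. Korzak, Convergence analysis of inexact infeasible-interior-point algorithms for solving linear programming problems, **SIAM J. Optim.**, Vol. 11, pp. 133–148, 2000.

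[7] J. Cornelis and W. Vanroose, Convergence analysis of a regularized inexact interior-point method for linear programming problems, **arXiv:2105.01333**, 2021.

[8] G. Zhou and K.-C. Toh, Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming, **Mathematical Programming**, Vol. 99, pp. 261–282, 2004.

[9] G. Al-Jeiroudi and J. Gondzio, Convergence analysis of the inexact infeasible interior-point method for linear optimization, **J. Optim. Theory Appl.**, Vol. 141, pp. 231–247, 2009.

[10] E. Iida and M. Yamashita, An inexact infeasible arc-search interior-point method for linear programming problems, **arXiv:2403.18155**, 2024.

[11] J. Gondzio, Convergence analysis of an inexact feasible interior point method for convex quadratic programming, **SIAM J. Optim.**, Vol. 23, pp. 1510–1527, 2013.

[12] M. Mohammadisiahroudi, R. Fakhimi, Z. Wu and T. Terlaky, An inexact feasible interior point method for linear optimization with high adaptability to quantum computers, **arXiv:2307.14445**, 2023.

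[13] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, **SIAM J. Optim.**, Vol. 16, pp. 1110–1136, 2006.

[14] Y. Yang, Two computationally efficient polynomial-iteration infeasible interior-point algorithms for linear programming, **Numerical Algorithms**, Vol. 79, pp. 957–992, 2018.

[15] F. Zanetti and J. Gondzio, A new stopping criterion for Krylov solvers applied in interior point methods, **arXiv:2106.16090**, 2021.

[16] R.S. Dembo and T. Steihaug, Truncated-Newton algorithms for large-scale unconstrained optimization, **Mathematical Programming**, Vol. 26, pp. 190–212, 1983.

[17] Y.M. Ermoliev, A.V. Kryazhimskii and A. Ruszczyński, Constraint aggregation principle in convex optimization, **Mathematical Programming**, Vol. 76, pp. 353–372, 1997.

[18] G. Narkiss and M. Zibulevsky, Sequential subspace optimization method for large-scale unconstrained problems, **CCIT Report 559**, Technion, 2005.

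[19] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, **SIAM J. Optim.**, Vol. 16, pp. 400–417, 2005.

[20] Y. Zhang, On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem, **SIAM J. Optim.**, Vol. 4, pp. 208–227, 1994.

[21] Y. Saad, M. Yeung, J. Erhel and F. Guyomarc'h, A deflated version of the conjugate gradient algorithm, **SIAM J. Sci. Comput.**, Vol. 21, pp. 1909–1926, 2000.
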